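# A Memory Trichotomy for Randomized and Two-Way State Machines using Domains with Equality Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** A component that compares identifiers for equality is usually modeled by storing them in variables, but an implementation might manage with much shorter digests. We determine when this is possible. We consider all systems that read one data value per input symbol, have finitely many possible outputs, and are invariant under permutations of the data values. They need not be register automata. For $w$-bit values and inputs of unrestricted length, the optimal memory of a bounded-error randomized implementation, counting its random seeds, is $O(1)$ bits, or $\log w+O(1)$ bits, or $\Omega(w)$ bits for infinitely many $w$. In the first two cases a single method is optimal: hash the values into a domain of constant size, and run the finite machine that regular inference produces on that domain. Up to constant factors, the lower bounds also hold for quantum automata and all approximate linear representations. Two-way automata obey a similar trichotomy, whose first two cases are exactly the systems with an orbit-finite syntactic monoid. For ordered data values the randomized trichotomy fails, since memory $\Theta(w^{1/j})$ occurs for every integer $j\ge1$.

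## 1 Introduction

Regular inference constructs a finite-state model of a component from its responses to test inputs [1]. When the inputs carry identifiers from a large domain, such a model is feasible only for a few of the identifiers. Berg, Jonsson, and Raffelt [2] therefore proposed to infer a finite machine on a small domain and then fold it into a *Symbolic Mealy machine*, which keeps identifiers in variables and tests them for equality. This assumes that the component behaves like such a machine, and the resulting model stores its identifiers in full.

Neither feature is dictated by the way components are built. An implementation may keep fingerprints, combine several identifiers into one checksum, or choose at random which bits to remember. One would like to know what these techniques can achieve, and how the resulting behaviors relate to the machine observed on a small domain.

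The answer depends on the behavior in a delicate way. Suppose that the input is a sequence of pairs of $w$-bit identifiers. Whether *every* pair consists of two equal identifiers can be checked with $\log w+O(1)$ bits of memory, by comparing hash values. Whether *some* pair does cannot be checked in this way, since a long input produces false matches. The failure of hashing is not a lower bound, however. For every $j$ we will exhibit a behavior on which hashing to a constant-size domain fails, and which nevertheless needs only about $w/j$ bits.

In this paper, we classify the memory needed by arbitrary randomized implementations. We assume that each input symbol carries one data value, that there are finitely many outputs, and that the behavior is invariant under permutations of the values. We make no assumption about its internal structure. Our main result, Theorem 1, has the following consequence.

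> If $o(w)$ bits of memory suffice, then $\log w+O(1)$ bits suffice. The behavior is then that of a Symbolic Mealy machine, and it is implemented by its own finite machine on a constant-size domain, preceded by a random hash function.

Thus the machine built in the first phase of [2] is a normal form for all randomized implementations with sublinear memory. Quantum states, arbitrary real weights, and a constant number of passes over the input do not enlarge the class. We also identify the class: its members are data-independent except for boundedly many values of each input.

Theorem 2 gives the corresponding trichotomy for machines that may reread their input. Here sublinear memory characterizes the orbit-finite syntactic monoids. Theorem 3 concerns time-stamps, an extension suggested in [2], and shows that an order on the values creates infinitely many intermediate levels.

Our proof first shows that small implementations on finite domains force the syntactic monoid on the infinite domain to have finitely many orbits. In this monoid we isolate a pattern that we call a *collision loop*. Its presence gives a lower bound against every implementation. In its absence, only boundedly many hash collisions can affect the output.

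**Organization.** Section 2 defines systems and their implementations, and Section 3 introduces the classes that occur in our results. Section 4 passes from finite domains to the infinite domain. Section 5 derives the hashing machine, and Section 6 constructs two-way machines. The theorems are stated and proved in Section 7, and Section 8 lists open questions.

**Related Work.** Later inference algorithms construct register automata or nominal automata directly [3, 4]. Data independence is due to Wolper [5], and register automata to Kaminski and Francez [6]; see [7] for their formulation in terms of orbits. Bojańczyk [8] introduced orbit-finite monoids and developed their Green's relations. Colcombet, Ley, and Puppis [9] characterized them logically and showed that they are determined by finite restrictions. Bojańczyk and Stefański [10] characterized them by single-use automata. Our two-way upper bound rests on their decomposition theorem.

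We use several classical tools: Rabin's packing argument [11], Shepherdson's crossing relations [12], a construction of Hopcroft and Ullman [13], fingerprints for equality [14], the trace method for bounding rank [15], and the orthogonal decomposition of Efron and Stein [16]. The absence of collision loops resembles the local triviality condition for unambiguous concatenation [17]. The levels $w^{1/j}$ come from the round complexity of comparing two numbers [18, 19].

Two lines of work have conclusions of a similar form. Ganardi et al. [20] classify the randomized space needed for regular languages in a sliding window. There the alphabet is fixed and the window grows. Li, Nguyen, and Woodruff [21] show that linear sketches are a normal form for turnstile streaming algorithms. There the answer does not depend on the order of the input. We know of no published classification of randomized memory in terms of the size of a data domain.

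## 2 Systems and Their Implementations

Let $\mathcal D$ be a countably infinite domain, $I$ a finite set of actions, and $O$ a finite set of outputs. An *input symbol* has the form $\alpha(d)$ with $\alpha\in I$ and $d\in\mathcal D$. We write $\mathrm{val}(u)$ for the set of values in a word $u$, and call $u$ a word *over* $\mathcal E$ if $\mathrm{val}(u)\subseteq\mathcal E$. A map $h:\mathcal D\to\mathcal D$ acts on words symbol by symbol. The word $u[d'/d]$ results from replacing every $d$ in $u$ by $d'$.

A *system* is a function $f$ from words to $O$ such that $f(\pi(u))=f(u)$ for every permutation $\pi$ of $\mathcal D$. We think of $f(u)$ as the last output produced on input $u$. A message with several parameters is presented one parameter at a time. An output with parameters can be modeled by letting the system check a proposed output.

Let $\mathcal E\subseteq\mathcal D$ have $N$ elements. We consider three kinds of implementations of $f$ on $\mathcal E$.

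- A *probabilistic machine* with $r$ states has an initial distribution, a stochastic $r\times r$ matrix $P_\sigma$ for each symbol $\sigma$ over $\mathcal E$, and an output for each state. For every word $u$ over $\mathcal E$, the state reached must have output $f(u)$ with probability at least $2/3$.

- A *linear machine* of dimension $r$ has a real row vector $\iota$, real $r\times r$ matrices $P_\sigma$, and real column vectors $\eta_o$ for $o\in O$. Let $P_u$ be the product of the matrices along $u$. For every word $u$ over $\mathcal E$, the number $\iota P_u\eta_o$ must be within $1/3$ of $1$ if $f(u)=o$, and within $1/3$ of $0$ otherwise.

- A *two-way machine* with $r$ states is a nondeterministic finite automaton that can move left, move right, or stay in place on an input between end markers. It halts only on the right end marker. The set of states in which it can halt on $u$ must determine $f(u)$. This includes ordinary nondeterministic acceptance.

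Let $\mathrm{prob}(N)$, $\mathrm{lin}(N)$, and $\mathrm{two}(N)$ be the least possible values of $r$, and let $\mathrm{dtwo}(N)$ be the least value for deterministic two-way machines. These numbers may be infinite. By invariance they depend only on $f$ and $N$. The *memory* of a machine is $\log r$, and the length of a value is $w=\log N$. A different machine may be used for each $N$, and its transitions may depend arbitrarily on the current symbol. Everything retained between symbols counts as memory.

Every probabilistic machine is a linear machine, so $\mathrm{lin}(N)\le\mathrm{prob}(N)$. A bounded-error one-way quantum automaton of dimension $q$ is a linear machine of dimension $q^2$, acting on Hermitian matrices. A probabilistic machine with $r$ states that makes $k$ passes gives a linear machine of dimension at most $r^{2k}$: take the tensor product of the passes, and sum over the states between them.

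## 3 Symbolic Mealy Machines and Data Independence

A *Symbolic Mealy machine* [2] has finitely many locations and at most $m$ variables, which are initially unused. The location, the input action, and the equalities among the variables and the input value determine a transition. The transition produces an output, moves to a new location, and assigns to each variable of that location an old variable or the input value. A system is *symbolic* if such a machine computes it on all nonempty words. On a finite domain $\mathcal E$, the machine becomes a finite Mealy machine with $O(|\mathcal E|^m)$ states.

**Definition 1.** A system $f$ is *data-free* if $f(u)$ depends only on the actions in $u$. It is *almost data-independent* if there is a constant $c$ such that every word $u$ has a set $C$ of at most $c$ values with
$$f(h(u))=f(u)\qquad\text{for every map } h:\mathcal D\to\mathcal D \text{ that is injective on } C .$$

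For $c=0$ this is the condition of data independence [5], which for our outputs means that $f$ is data-free.

Let $\mathcal E$ be finite or equal to $\mathcal D$. For words $x,x'$ over $\mathcal E$, write $x\equiv_{\mathcal E}x'$ if $f(uxv)=f(ux'v)$ for all words $u,v$ over $\mathcal E$. The classes $[x]$ form the *syntactic monoid* $M_{\mathcal E}$, on which the permutations of $\mathcal E$ act as automorphisms. We write $M$ for $M_{\mathcal D}$.

**Definition 2.** A system is *orbit-finite* if $M$ has finitely many orbits under the permutations of $\mathcal D$.

Every orbit-finite system is symbolic. Indeed, each language $f^{-1}(o)$ is then accepted by a deterministic register automaton [7, 10], and these automata can be run side by side.

**Example.** Suppose there is one action, so that a word is a sequence $d_1d_2\cdots d_n$. The following three yes/no systems are symbolic.

- The system $f_1$ says whether $d_{2i-1}=d_{2i}$ for all $i\le n/2$. It is almost data-independent: take $C=\emptyset$ if the answer is yes, and an unequal pair otherwise.
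- The system $f_2$ says whether $d_{2i-1}=d_{2i}$ for some $i$. It is orbit-finite, since the class of a nonempty word is determined by its first value, its last value, and three bits. It is not almost data-independent. In a long word of distinct values some pair avoids $C$, and $h$ can identify that pair.
- The system $f_3$ says whether $d_1$ occurs again. It is not orbit-finite, since $[x]$ determines $\mathrm{val}(x)$.

## 4 From Finite Domains to the Infinite Domain

In this section, we show that a system with small implementations is orbit-finite. We use the following packing bound. In a real normed space of dimension $k$, a set of points of norm at most $4/3$ with pairwise distances at least $1/3$ has at most $9^k$ elements. This holds because the open balls of radius $1/6$ around the points are disjoint and lie in a ball of radius $3/2$.

**Lemma 1.** *Let $|\mathcal E|=N$.*

1. *We have $|M_{\mathcal E}|\le 9^{\mathrm{lin}(N)^2}$ and $|M_{\mathcal E}|\le 2^{4\,\mathrm{two}(N)^2}+1$.*
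2. *If $f$ is not data-free, then $\mathrm{lin}(N)=\Omega(\log N)$ and $\mathrm{two}(N)=\Omega(\sqrt{\log N})$.*

*Proof.* Given a linear machine of dimension $r$, associate with a word $x$ the vector $(\iota P_uP_xP_v\eta_o)_{u,v,o}$. It depends linearly on $P_x$, so these vectors span a space of dimension at most $r^2$. They have supremum norm at most $4/3$, and inequivalent words give vectors at distance at least $1/3$. The packing bound gives the first inequality.

For a two-way machine with $r$ states, a nonempty word can be entered in $2r$ ways and left in $2r$ ways, each given by a side and a state. Words with the same relation between entries and possible exits are equivalent. This gives the second inequality.

Suppose that $f$ is not data-free. Then the output on some word changes when its values are replaced by pairwise distinct new values. Make these replacements one position at a time, from left to right. At some step we find words $x,y$, a value $d$, and a new value $e$ with $f(xy)\ne f(x[e/d]\,y)$. Put $o=f(xy)$ and $F=\mathrm{val}(xy)\setminus\{d\}$. By invariance, for $z,z'\notin F$,
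$$f(x[z/d]\;y[z'/d])=o\quad\text{if and only if}\quad z=z' .$$
For $\mathcal E\supseteq F$ we obtain $N-|F|$ inequivalent words $x[z/d]$, which gives the two-way bound. The vectors $(\iota P_{x[z/d]}P_v\eta_o)_v$ have pairwise distances at least $1/3$ and span a space of dimension at most $r$. Hence $9^r\ge N-|F|$. ∎

Let $\mathcal E$ be finite or equal to $\mathcal D$. A finite set $S\subseteq\mathcal E$ *supports* $g\in M_{\mathcal E}$ if every permutation of $\mathcal E$ that fixes $S$ pointwise fixes $g$. Then $\pi(g)$ depends only on the restriction of $\pi$ to $S$. It therefore suffices to consider permutations that move finitely many values.

If $S$ and $S'$ support $g$, and some $e\in\mathcal E$ lies outside both, then $S\cap S'$ supports $g$. Indeed, each transposition $(d\;e)$ with $d\notin S\cap S'$ fixes $S$ or $S'$ pointwise, and these transpositions generate all the permutations in question.

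Call a finite set *small* if it has fewer than $|\mathcal E|/2$ elements. It follows that an element $g$ with a small support has a least small support $V(g)$, and that $V(\pi(g))=\pi(V(g))$. For $\mathcal E=\mathcal D$, the set $V(g)$ is always defined. We apply this terminology to a word $x$ through its class $[x]$.

**Lemma 2.** *Let $\mathcal E$ be finite or equal to $\mathcal D$, and let $k+1<|\mathcal E|/2$.*

1. *Let $x$ be a word over $\mathcal E$ whose proper prefixes have supports of size at most $k$. Then $V(x)$ is defined, $V(x)\subseteq\mathrm{val}(x)$, and $|V(x)|\le k+1$. If $V(x)\subseteq Z\subseteq\mathcal E$ and $|Z|\ge k+1$, then $x$ is $\equiv_{\mathcal E}$-equivalent to a word over $Z$.*
2. *Suppose that some element of $M_{\mathcal E}$ has no support of size at most $k$. Then for every finite $\mathcal E_0\subseteq\mathcal E$, the words over $\mathcal E_0$ represent at least $\binom{|\mathcal E_0|}{k+1}$ elements of $M_{\mathcal E}$.*

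*Proof.* We prove the first part by induction on the length of $x$. The empty word has empty support. For $x=y\sigma$, the set $S=V(y)\cup\mathrm{val}(\sigma)$ supports $x$ and has at most $k+1$ elements. Hence $V(x)\subseteq S\subseteq\mathrm{val}(x)$. Choose a permutation $\pi$ that fixes $V(x)$ pointwise and maps $S$ into $Z$. By induction, $\pi(y)$ is equivalent to a word $y'$ over $Z$. Thus $x\equiv_{\mathcal E}\pi(x)\equiv_{\mathcal E}y'\pi(\sigma)$.

For the second part, take a shortest word $x$ without a support of size at most $k$. By the first part, $|V(x)|=k+1$. Every $(k+1)$-element set $Z\subseteq\mathcal E_0$ equals $V(\pi(x))$ for some $\pi$, and $\pi(x)$ is then equivalent to a word over $Z$. Different sets $Z$ give different elements. ∎

**Lemma 3.** *If $f$ is not orbit-finite, then $|M_{\mathcal E}|\ge 2^{N/5}$ for infinitely many sizes $N=|\mathcal E|$. If $f$ is moreover symbolic, this holds for all sufficiently large $N$.*

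*Proof.* Suppose that $|M_{\mathcal E}|<2^{N/5}$ for all $N\ge N_0$, where $N_0\ge20$. Put $k_N=\lfloor N/5\rfloor$. Since $k_N+1<N/2$, we have
$$\binom N{k_N+1}\ge 2^{k_N+1}>2^{N/5}. \tag{1}$$
By Lemma 2(2), every element of $M_{\mathcal E}$ has a support of size at most $k_N$.

We claim that adding a value to $\mathcal E$ separates no further words. Let $\mathcal E\subset\mathcal E'$ have sizes $N\ge N_0$ and $N+1$. Let $x,x'$ be words over $\mathcal E$, and let $u,v$ be words over $\mathcal E'$ with $f(uxv)\neq f(ux'v)$. We take supports in $M_{\mathcal E'}$. The set $V(x)\cup V(x')$ lies in $\mathcal E$, and $4k_{N+1}\le N$. So some permutation $\pi$ of $\mathcal E'$ fixes this set pointwise and maps $V(u)\cup V(v)$ into $\mathcal E$. Then
$$f(\pi(u)\,x\,\pi(v))\ne f(\pi(u)\,x'\,\pi(v)).$$
By Lemma 2(1), we can replace $\pi(u)$ and $\pi(v)$ by words over $\mathcal E$. This proves the claim.

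By repeated use of the claim, $\equiv_{\mathcal E}$ is the restriction of $\equiv_{\mathcal D}$. The words over $\mathcal E$ therefore represent fewer than $2^{N/5}$ elements of $M$. By (1) and Lemma 2(2), applied to $\mathcal D$, all elements of $M$ have supports of size at most $k_N$. By Lemma 2(1), every orbit contains the class of a word over $\mathcal E$. Hence $f$ is orbit-finite, which proves the first statement.

Now let $f$ be computed by a machine with $m$ variables. From any state, a given run can be imitated using any $m+1$ values that include the stored ones [6]. Whenever the original input differs from all stored values, one supplies a value that is not currently stored. The imitation takes the same transitions and ends in a renaming of the original final state.

Suppose $f(uxv)\ne f(ux'v)$. Imitating the run on $u$ and renaming back, we can replace $u$ by a word with at most $m+1$ values. Imitating the two runs on $v$ side by side, we can replace $v$ by a word with at most $2m+1$ values. Consequently, words over a finite set $\mathcal E_0$ that are inequivalent over $\mathcal D$ remain inequivalent over every $\mathcal E\supseteq\mathcal E_0$ with $|\mathcal E|\ge|\mathcal E_0|+3m+2$.

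Assume that $f$ is not orbit-finite. If the supports in $M$ had bounded size, Lemma 2(1) would give infinitely many inequivalent words over one finite set. This is impossible, since every $M_{\mathcal E}$ with $\mathcal E$ finite is finite. So Lemma 2(2) applies to $M$ for every $k$. With $n=N-3m-2$, it gives $|M_{\mathcal E}|\ge\binom{n}{\lfloor n/2\rfloor}\ge2^{N/5}$ for all large $N$. ∎

## 5 Transforming Small Implementations to Hashing Machines

In this section, we show that an orbit-finite system with linear machines of dimension $N^{o(1)}$ can be implemented by hashing. The argument has four steps.

- In the first step, we record two properties of $M$.
- In the second step, we define collision loops and show that they force dimension $N^{\Omega(1)}$.
- In the third step, we show that an orbit-finite system without collision loops is almost data-independent.
- In the fourth step, we construct the hashing machine.

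**Step One.** Write $g\preceq g'$ if $g\in Mg'M$. Write $g\sim g'$ if $g\preceq g'$ and $g'\preceq g$, and $g\prec g'$ if only the former holds. The following facts are known from [8], and we include their short proofs.

**Lemma 4.** *Let $f$ be orbit-finite.*

1. *The lengths of $\prec$-chains in $M$ are bounded.*
2. *If $g\in aM$ and $a\sim g$, then $a\in gM$. If $g\in Mb$ and $b\sim g$, then $b\in Mg$.*

*Proof.* Two elements of the same orbit are related by a permutation $\pi$ of finite order. If $\pi(g)\preceq g$, then $g\succeq\pi(g)\succeq\pi^2(g)\succeq\cdots\succeq g$. A $\prec$-chain thus meets each orbit at most once.

An orbit has only finitely many elements supported by a given finite set. The powers of an element have a common support, so one of its positive powers is idempotent. Now let $g=ap$ and $a=sgs'$. Then $a=s^na(ps')^n$ for all $n\ge1$. If $(ps')^n$ is idempotent, it follows that $a=a(ps')^n\in gM$. The other statement is symmetric. ∎

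**Step Two.** A collision loop describes a comparison that can be repeated any number of times, and in which a single false match is never forgotten.

**Definition 3.** A *collision loop* consists of elements $a,b\in M$, a word $y$, and values $d\ne d'$ such that, with $g=a[y]b$,

- $a\in gM$ and $b\in Mg$,
- $d\notin V(a)\cup V(b)\cup V(g)$, and
- $a\,[\,y[d'/d]\,]\,b\ne g$.

For the system $f_2$ of our example, take $a=b=[1\,2]$, $y=3\,4$, $d=4$, and $d'=3$. Here $g=a$.

**Lemma 5.** *If $f$ has a collision loop in which $d$ occurs $\ell$ times in $y$, then $\mathrm{lin}(N)=\Omega(N^{1/(2\ell)})$.*

*Proof.* We first construct words that contain many copies of the comparison. Put $g'=a\,[\,y[d'/d]\,]\,b$. Write $a=gs$ and $b=s'g$, and let $p=s[y]s'$. Then $gpg=a[y]b=g$. It follows that $gpa=gpgs=a$ and $bpg=s'gpg=b$. Therefore
$$gpg=g,\qquad gpg'=g',\qquad g'pg=g'. \tag{2}$$

Since $d\notin V(a)\cup V(b)$, there are words $x_1,x_2$ for $a,b$ in which $d$ does not occur. Let $Y=x_1yx_2$, and let $X$ be a word for $p$. Then $[Y]=g$, the class of $Y[d'/d]$ is $g'$, and $d$ occurs $\ell\ge1$ times in $Y$. Choose $u,v$ such that $o=f(uYv)$ differs from $f(u\,Y[d'/d]\,v)$. Let $F$ be the set of values other than $d'$ that occur in $u$, $v$, $X$, or $Y$. For $e\notin F\cup\{d'\}$, the class of $Y[e/d]$ is $g$, because the transposition $(d\;e)$ fixes $V(g)$ pointwise.

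For $z_0,z_1,\dots,z_t\notin F$, define a word $W(z_0,\dots,z_t)$ as follows. Start from
$$u\;Y\,X\,Y\,X\cdots X\,Y\;v,$$
with $t$ copies of $Y$. Replace $d'$ everywhere by $z_0$, and then replace $d$ by $z_i$ in the $i$th copy of $Y$. This word has two properties.

- If none of $z_1,\dots,z_t$ equals $z_0$, its output is $o$.
- If exactly one of them equals $z_0$, its output is not $o$.

For $z_0=d'$ they follow from (2). The general case reduces to this one by the transposition $(d'\;z_0)$.

Consider a linear machine of dimension $r$ on a domain $\mathcal E\supseteq F$ of size $N$. Put $Z=\mathcal E\setminus F$ and $K=|Z|$. Assume $K\ge12$, and let $t=\lfloor K/12\rfloor$. Choose $z_0,\dots,z_t$ independently and uniformly from $Z$, and define
$$G=\iota P_{W(z_0,\dots,z_t)}\eta_o,\qquad G_0=\mathbb E[G\mid z_0],\qquad H_i=\mathbb E[G\mid z_0,z_i]-G_0\quad(1\le i\le t).$$
We always have $-1/3\le G\le4/3$. We regard $H_i$ as a $K\times K$ matrix indexed by $(z_0,z_i)$, and make three observations.

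*Every $H_i$ has rank at most $r^{2\ell}$.* The variable $z_i$ is substituted into $\ell$ symbols. Expanding the matrix product along the entries of the $\ell$ corresponding matrices gives
$$G=\sum_{\kappa=1}^{r^{2\ell}}A_\kappa(z_i)\,B_\kappa ,$$
where $B_\kappa$ depends only on the other variables. By independence,
$$H_i=\sum_\kappa\big(A_\kappa(z_i)-\mathbb E A_\kappa\big)\,\mathbb E[B_\kappa\mid z_0].$$
Each summand is a matrix of rank at most one.

*Every diagonal entry of $H_i$ is at most $-1/6$.* Given $z_0$, the probability that some other variable equals $z_0$ is at most $t/K\le1/12$. Hence $G_0\ge2/3-1/12$. Given $z_i=z_0$, the probability of a further match is also at most $1/12$. The conditional expectation of $G$ is then at most $1/3+1/12$.

*Some $H_i$ satisfies $\mathbb E H_i^2\le2/t$.* Given $z_0$, the variables $H_1,\dots,H_t$ are independent and have mean zero. They are therefore pairwise orthogonal, and $\mathbb E[GH_i]=\mathbb E H_i^2$. Thus
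$$0\le\mathbb E\Big(G-\sum_iH_i\Big)^2=\mathbb E G^2-\sum_i\mathbb E H_i^2 ,$$
and $\mathbb E G^2<2$.

For a real square matrix $H$, the absolute value of the trace is at most the sum of the singular values. By the Cauchy–Schwarz inequality,
$$(\operatorname{tr}H)^2\le\operatorname{rank}(H)\sum_{z,z'}H(z,z')^2 .$$
For the matrix of the third observation this gives $K^2/36\le r^{2\ell}\cdot2K^2/t$. Hence $r^{2\ell}\ge t/72=\Omega(N)$. ∎

**Step Three.** Call a finite set $C$ an *anchor* of a word $x$ if $[h(x)]=[x]$ in $M$ for every map $h$ that fixes $C$ pointwise. The map $h$ may identify other values with each other and with members of $C$. An anchor of $x$ supports $x$, so it contains $V(x)$. The union of anchors of $x$ and $y$ is an anchor of $xy$.

**Lemma 6.** *An orbit-finite system without collision loops is almost data-independent.*

*Proof.* Let $k$ bound $|V(g)|$ for $g\in M$. The *depth* of a word $x$ is the largest $j$ for which there is a chain $[x]\prec g_1\prec\cdots\prec g_j$. Depths are bounded by Lemma 4(1). Put $c_{-1}=0$ and $c_j=2c_{j-1}+k+2$. We show by induction that every word $x$ of depth $j$ has an anchor of size at most $c_j$.

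Let $g=[x]$, and let $x_1$ be the shortest prefix of $x$ with $[x_1]\sim g$. Either $x_1$ is empty, or removing its last symbol leaves a word of smaller depth. So $x_1$ has an anchor $C_1$ of size at most $c_{j-1}+1$. Write $x=x_1x'$. If $[x']\not\sim g$, then $x'$ has smaller depth, and we take the union of the two anchors.

Otherwise, let $x_2$ be the shortest suffix of $x'$ with $[x_2]\sim g$. In the same way, it has an anchor $C_2$ of size at most $c_{j-1}+1$. Write $x=x_1yx_2$, $a=[x_1]$, and $b=[x_2]$. By Lemma 4(2), $a\in gM$ and $b\in Mg$. We claim that
$$C=C_1\cup C_2\cup V(g)$$
is an anchor of $x$.

Let $h$ fix $C$ pointwise, so that $[h(x)]=a[h(y)]b$. We transform $y$ into $h(y)$ by replacing one value at a time. First replace the values $d_1,\dots,d_n$ of $y$ outside $C$ by distinct values $e_1,\dots,e_n$ outside $C\cup\mathrm{val}(y)\cup\mathrm{val}(h(y))$. Then replace each $e_i$ by $h(d_i)$. Every replaced value lies outside $V(a)\cup V(b)\cup V(g)$. A first replacement that changed the product with $a$ and $b$ would therefore be a collision loop. Hence $a[h(y)]b=g$, which completes the induction.

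Finally, let $h$ be injective on an anchor $C$ of $u$. Choose a permutation $\pi$ that agrees with $h$ on $C$. Then $\pi^{-1}h$ fixes $C$ pointwise, and $f(h(u))=f(\pi^{-1}h(u))=f(u)$. ∎

**Step Four.** It remains to choose a hash function using few states.

**Lemma 7.** *For $N\ge2$ and $B\ge1$ there is a list of $L=\lceil6B\ln N\rceil$ maps from an $N$-element set to a $B$-element set, such that any two distinct arguments collide under at most a fraction $2/B$ of the maps.*

*Proof.* Choose the maps independently and uniformly. By the Chernoff bound, a given pair collides under more than $2L/B$ of them with probability at most $e^{-L/(3B)}\le N^{-2}$. There are fewer than $N^2$ pairs. ∎

Let $f$ be symbolic and almost data-independent with constant $c\ge1$, and let $\delta>0$. Fix a domain $\mathcal E_0$ of size $B=\lceil c^2/\delta\rceil$. Let $\mathcal M$ be the finite Mealy machine for $f$ on $\mathcal E_0$, with its last output recorded in its state. The *hashing machine* on $\mathcal E$ first chooses a map $h:\mathcal E\to\mathcal E_0$ uniformly from the list of Lemma 7. On each input symbol $\alpha(d)$, it supplies $\alpha(h(d))$ to $\mathcal M$.

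On a word $u$, this machine outputs $f(h(u))$. This can differ from $f(u)$ only if $h$ identifies two members of the set $C$ of Definition 1, which has probability at most $\binom c2\cdot 2/B\le\delta$. Neither $B$ nor $\mathcal M$ depends on $N$, so the hashing machine has $O(\log N)$ states.

## 6 Transforming Orbit-Finite Systems to Two-Way Machines

A two-way machine can compare two values bit by bit, by walking between their positions. The difficulty is that finding these positions may require further comparisons. The decomposition theorem of [10] bounds the depth of this recursion.

We use alphabets built from $\mathcal D$ and one-element sets by finite products and disjoint unions. A letter consists of one of finitely many *shapes* and a tuple of values. The following length-preserving functions on words are called *prime*.

1. Letter-to-letter maps that commute with the permutations of $\mathcal D$.
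2. Functions computed by finite Mealy machines over finite alphabets.
3. *Value propagation.* Its input letters are values and two symbols $\circ,\downarrow$. It outputs $d$ at a position labeled $\downarrow$ that is immediately preceded by a factor in $d\,\circ^*$. It outputs a blank at all other positions.

The *parallel composition* $F_1|F_2$ applies $F_1$ and $F_2$ to the two components of a word over a product alphabet.

We need two results of Bojańczyk and Stefański [10, Theorems 5 and 9]. First, a permutation-invariant language with an orbit-finite syntactic monoid is accepted by a deterministic one-way *single-use* register automaton, that is, one that empties a register whenever it uses it. Second, every total function computed by a single-use Mealy machine is obtained from prime functions by sequential and parallel composition.

A one-way single-use automaton becomes a total single-use Mealy machine if it writes blanks until it meets a special letter $\#$, treats $\#$ as its end marker, and writes its verdict there. Runs that stop or loop earlier are sent to a sink that remembers the verdict. So for an orbit-finite $f$ and each $o\in O$, there is a composition $F_o$ of primes such that the last letter of $F_o(u\#)$ says whether $f(u)=o$.

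**Lemma 8.** *If $f$ is orbit-finite, then $\mathrm{dtwo}(N)\le(\log N)^{O(1)}$.*

*Proof.* We have $F_1|F_2=(F_1|\mathrm{id})\circ(\mathrm{id}|F_2)$ and $(F_1\circ F_2)|\mathrm{id}=(F_1|\mathrm{id})\circ(F_2|\mathrm{id})$. Rearranging the components of a letter is a letter-to-letter map. Hence $F_o$ is a sequential composition of finitely many *stages*. Each stage is a letter-to-letter map or has the form $F|\mathrm{id}$, with $F$ a prime of the second or third kind. No stage introduces new values.

Write the values of $\mathcal E$ with $\lceil w\rceil$ bits. Call a deterministic two-way automaton *bit-reading* if in each step it sees only the shape of the current letter and the $\beta$th bits of its values, where $\beta$ is determined by its state. Given a bit-reading automaton on the output of a stage, we simulate it by a bit-reading automaton on the input of that stage.

For a letter-to-letter map, the simulator stays in place and runs through all bit indices, to find which values of the current letter are equal. These equalities and the shape determine the shape of the output letter. They also determine, for each output value, a place in the input letter where it occurs. The simulator then reads the requested bits. The number of states is multiplied by $O(w)$.

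For a finite Mealy machine, the simulator maintains the state of that machine at the current position. Updating it on a move to the right is immediate. For a move to the left we use the construction of Hopcroft and Ullman [13]. It is a deterministic two-way procedure, of size depending only on the Mealy machine, that starts with the state at one position and ends on the preceding position with the state there. The number of states is multiplied by a constant.

For value propagation, a position labeled $\downarrow$ is handled by walking left to the nearest position not labeled $\circ$, and inspecting it. The simulator returns by walking right to the next position not labeled $\circ$. Again the number of states is multiplied by a constant.

Start with the automaton that reads the last letter of $F_o(u\#)$, and apply these simulations to the stages in reverse order. The number of stages does not depend on $N$, so the result has $w^{O(1)}$ states. The letter $\#$ is simulated on the right end marker. Running the automata for all $o\in O$ in turn computes $f$. ∎

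## 7 Classification and Complexity

We can now state the main results. Recall that a system reads one value per symbol, has finitely many outputs, and is invariant under all permutations of the values. All constants may depend on the system.

**Theorem 1.** *For every system $f$, exactly one of the following holds.*

1. *The system is symbolic and data-free. Then $\mathrm{lin}(N)$ and $\mathrm{prob}(N)$ are bounded.*
2. *The system is symbolic and almost data-independent, but not data-free. Then $\mathrm{lin}(N)$ and $\mathrm{prob}(N)$ are both $\Theta(\log N)$, and the hashing machine attains this bound.*
3. *The system is not symbolic, or not almost data-independent. Then there is an $\varepsilon>0$ such that $\mathrm{prob}(N)\ge\mathrm{lin}(N)\ge N^\varepsilon$ for infinitely many $N$. If $f$ is symbolic, this holds for all sufficiently large $N$.*

*Proof.* A data-free system is almost data-independent, so the cases are exclusive and exhaustive. In the first case, the finite machine on a one-element domain serves for every domain. In the second case, Step Four gives the upper bound and Lemma 1(2) gives the lower bound.

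Consider the third case. If $f$ is not orbit-finite, Lemmas 1(1) and 3 give $\mathrm{lin}(N)=\Omega(\sqrt N)$ on the stated sets of sizes. If $f$ is orbit-finite, then it is symbolic, and so it is not almost data-independent. By Lemma 6 it has a collision loop, and Lemma 5 applies. ∎

**Theorem 2.** *For every system $f$, exactly one of the following holds.*

1. *The system is orbit-finite and data-free. Then $\mathrm{two}(N)$ and $\mathrm{dtwo}(N)$ are bounded.*
2. *The system is orbit-finite but not data-free. Then $\mathrm{two}(N)$ and $\mathrm{dtwo}(N)$ are both $(\log N)^{\Theta(1)}$.*
3. *The system is not orbit-finite. Then there is an $\varepsilon>0$ such that $\mathrm{two}(N)\ge\varepsilon\sqrt N$ for infinitely many $N$. If $f$ is symbolic, this holds for all sufficiently large $N$.*

*Proof.* The first case is as in Theorem 1. The second follows from Lemmas 1(2) and 8, and the third from Lemmas 1(1) and 3. ∎

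A symbolic system always has deterministic implementations with $O(N^m)$ states. Its optimal memory in each of our models is therefore $O(1)$, $\Theta(\log w)$, or $\Theta(w)$. For the systems of our example we obtain the following. The system $f_1$ is orbit-finite for the same reason as $f_2$.

| System | Probabilistic or linear | Two-way |
|---|---|---|
| $f_1$: every pair is equal | $\log w+O(1)$ | $\Theta(\log w)$ |
| $f_2$: some pair is equal | $\Theta(w)$ | $\Theta(\log w)$ |
| $f_3$: the first value occurs again | $\Theta(w)$ | $\Theta(w)$ |

In the third case of Theorem 1, the exponent must depend on the system, and "infinitely many" cannot in general be replaced by "all sufficiently large".

**Proposition 1.**

1. *For every $j\ge1$, some symbolic system in the third case of Theorem 1 has $\mathrm{prob}(N)=O(N^{1/j}\log N)$.*
2. *Some system in that case has $\mathrm{prob}(N)\le(\log N)^2$ for infinitely many $N$.*

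*Proof.* For the first part, let the system say whether its input is a concatenation of blocks of the form $(d\,e)^j$, with $d=e$ in at least one block. The values $d,e$ may vary between blocks. This system is symbolic. As for $f_2$, it is not almost data-independent.

The implementation checks the form of the blocks using one map from Lemma 7 with $B=6$. It rejects an input of the wrong form with probability at least $2/3$. It also writes the values with $j$ digits in base $\lceil N^{1/j}\rceil$, and compares the $i$th digits within the $i$th pair of each block. On an input of the right form, this decides exactly whether $d=e$. Only one digit is stored at a time.

For the second part, choose thresholds $2\le N_1<N_2<\cdots$. Let $f(u)$ be the parity of the number of $i$ with $N_i\le|\mathrm{val}(u)|$. On a word with exactly $N_i$ values, identifying any two values changes the output. Hence $f$ is not almost data-independent.

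On fewer than $N_{i+1}$ values, $f$ agrees with the system defined by the first $i$ thresholds alone. That system is symbolic, and almost data-independent with $c=N_i$. It thus has probabilistic machines with at most $\gamma_i\log N$ states, where $\gamma_i$ depends only on $N_1,\dots,N_i$. Choose $N_{i+1}$ so large that $\gamma_i\le\log(N_{i+1}-1)$. Then the bound holds at each $N=N_{i+1}-1$. ∎

Finally, we consider time-stamps. An *ordered system* is defined like a system, with $\mathcal D=\mathbb Q$, but is required to be invariant only under increasing bijections. We measure $\mathrm{prob}(N)$ on the domain $\{1,\dots,N\}$.

We use the following bound [18, 19]. Suppose that two parties hold $n$-bit numbers and exchange $j$ messages, after which the last recipient must say, with error at most $1/3$, whether the first number is smaller than the second. For fixed $j$, they must send $\Omega(n^{1/j})$ bits.

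**Theorem 3.**

1. *If an ordered system is not invariant under all permutations, then $\log\mathrm{prob}(N)=\Omega(w^{1/j})$ for some $j\ge1$. Consequently, an ordered system with randomized memory $w^{o(1)}$ falls under the first or second case of Theorem 1.*
2. *For every $j\ge1$, some ordered system has $\log\mathrm{prob}(N)=\Theta(w^{1/j})$.*

*Proof.* On a finite set of values, any permutation of $\mathbb Q$ acts as a permutation of that set followed by an increasing map. The permutations of the set are generated by exchanges of neighbors in the order. Under the hypothesis of the first part, there is therefore a word $u$ whose output changes when two neighboring values $d,e$ of $u$ are exchanged.

Move the smaller and the larger values of $u$ to the two ends of $\{1,\dots,N\}$, preserving their order. Two parties holding numbers $x$ and $y$ of $w-O(1)$ bits substitute $2x$ and $2y+1$, shifted into the remaining interval, for $d$ and $e$. The output determines which substituted value is smaller, and hence the comparison of the two numbers. The parties simulate a probabilistic machine by passing its state at most $|u|$ times. This gives the lower bound, and the consequence follows from Theorem 1.

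For the second part, let the system say whether its input is an alternating word $d\,e\,d\,e\cdots$ of length $j+1$ with $d<e$. The same simulation uses $j$ messages, which gives the lower bound.

For the upper bound we adapt the standard protocol [18]. Write the values with $k^j=O(w)$ bits, where $k=O(w^{1/j})$. Choose one map from Lemma 7, for $k^j$-bit arguments and $B=6j$, and use it to check that the input alternates. The machine also keeps an interval of bit positions, initially all of them.

On each of the first $j$ symbols, it divides the interval into $k$ equal parts and stores the hash of each part of the current value. On the following symbol, it first narrows the interval to the most significant part whose hash differs for the new value, and rejects if there is none. In the last round the parts are single bits. These are stored without hashing, and the first differing bit decides the comparison.

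A nonalternating input is rejected with probability at least $1-2/B$. An alternating input with $d=e$ is always rejected. If $d\ne e$, an error requires a collision on one of the at most $j$ parts that contain the most significant differing bit. This has probability at most $2j/B=1/3$. The memory is $O(k+\log w)=O(w^{1/j})$. ∎

## 8 Conclusions and Future Work

We have classified the memory needed by permutation-invariant systems that read one value at a time and have finitely many outputs. Memory sublinear in the length of an identifier always reduces to logarithmic memory, both for probabilistic and for two-way machines. It also forces the system to be a Symbolic Mealy machine, so for these systems the modeling assumption of [2] holds automatically. In the probabilistic case, the finite machine on a constant-size domain, preceded by a hash function, is optimal up to a constant factor in the number of states.

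Three questions remain open. Theorem 1 does not cover machines that inspect several parameters of a message in one step. Such machines can compare those parameters exactly without using memory, so plain hashing is no longer a normal form. For ordered domains, we have shown that all the levels $w^{1/j}$ occur, but not that they are the only intermediate levels for machines with finitely many variables. Finally, we do not know whether a trichotomy holds for one-way nondeterministic machines.
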